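\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand\diag{\operatorname{diag}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\eCov{\operatorname{eCov}}
\newcommand\sCov{\operatorname{sCov}}
\newcommand\Sym{\operatorname{Sym}}
\newcommand\Pol{\operatorname{Pol}}
\newcommand\RR{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cV{\mathcal V}
\newcommand\hD{\widehat D}
\newcommand\hS{\widehat S}

\begin{document}

\title{Covarion Processes with $c$ Classes That No Tree on $2c-1$ Taxa
Can Distinguish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a covarion model a site moves among $c$ hidden classes, which govern
its substitutions among $\kappa$ observable bases. Allman and Rhodes
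proved that generic parameters are identifiable on a known binary tree
with at least seven taxa when $c<\kappa$, and for two submodels also
when $c=\kappa$. We show that genericity cannot be dropped, and that
without it the number of taxa must grow linearly with $c$. For all
$c,\kappa\ge2$ we construct a curve of $c$-class processes, with all
switching rates positive, that give the same distribution on every tree
with at most $2c-1$ leaves, at all edge lengths. On a binary tree whose
most balanced split has $b$ leaves on its smaller side, such examples
exist whenever $c\ge b+2$. Conversely, if $2\le c\le b-1$ and the
topology is known, then every process satisfying a separation
condition, which is automatic for scaled models, is identifiable at
generic edge lengths. For even $\kappa$ our examples satisfy this
condition, so the largest number of classes the tree identifies in this
sense is $b-1$, $b$, or $b+1$.
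\end{abstract}

\begin{IEEEkeywords}
phylogenetics, covarion models, non-identifiability, orthogonal
polynomials
\end{IEEEkeywords}

\section{Introduction}

A parameter of a phylogenetic model can be estimated consistently only
if it is \emph{identifiable}, that is, determined by the distribution
of site patterns. When two parameter values give the same distribution,
longer sequences do nothing to separate them. Sequences from additional
taxa may. For a model with hidden components it is therefore natural to
ask how many taxa are needed.

We study this question for covarion models, in which a site switches
among $c$ unobserved classes as it evolves, and each class has its own
substitution process on $\kappa$ bases. The two-class model of Tuffley
and Steel \cite{TS} was extended to several rate classes by Galtier
\cite{Galt}, and to classes differing in more than their rates by
Whelan \cite{Whelan}, among others. Current software allows a wide range
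of such Markov-modulated processes \cite{Baele}.

The basic identifiability results are due to Allman and Rhodes. They
showed that the tree topology is generically identifiable when
$c<\kappa$ \cite{ARtree}. They then showed that the numerical parameters
are generically identifiable on any known binary tree with at least
seven leaves, when $c<\kappa$ for the general model $\Cov$, and when
$c\le\kappa$ for its submodels $\eCov$ and $\sCov$ \cite{ARcov}. Within
this range, the number of taxa does not depend on $c$. For mixture
models, in which a site never changes class, generic identifiability is
known for exponentially many classes in the number of taxa \cite{RS};
see also \cite{KS}.

\smallskip

A generic theorem sets aside parameters forming a set of measure zero,
and does not say whether identifiability really fails on that set. Some
excluded parameters are visibly degenerate, such as those with no
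switching or with two identical classes. One might hope that, once these
are removed, seven taxa always suffice.

We show that they do not. For every $c$ we construct different
$c$-class processes, with distinct classes and with all substitution and
switching rates positive, that agree on every tree with at most $2c-1$
leaves. They agree at all edge lengths, so no choice of that many taxa
separates them. The examples include four-class DNA processes on seven
taxa, which lie in the range treated in \cite{ARcov}. For amino acids
with twenty classes, also in that range, the failure occurs on all trees
with 39 taxa and on some with 54.

We also prove converses showing that these bounds are close to the
truth. They assume that the topology is known and that any two hidden
states differ in their effect on a single descendant. Under these
assumptions, and at generic edge lengths, the number of classes a tree
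can identify is governed by its most balanced split. No relation between
$c$ and $\kappa$ is needed.

\smallskip

The closest analogues concern models without a tree. For mixtures with
$c$ components, $2c-1$ conditionally independent and identically
distributed observations are sufficient for identifiability, and in
general necessary. This goes back to Teicher \cite{Teicher} for binomial
mixtures, and was proved in general by Vandermeulen and Scott \cite{VS}.
For hidden Markov models with $N$ states, $2N+1$ consecutive
observations suffice under explicit non-degeneracy conditions
\cite{AHL}. In phylogenetics, unrestricted across-site rate variation is
known to destroy identifiability of the tree \cite{SSH}.

Our examples share with the binomial case the idea of matching moments.
The difficulty is that a covarion distribution is built from
exponentials of a sum of non-commuting matrices, and so ordinarily
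depends on all moments of the rates. Even without switching, the
two-taxon distributions at all edge lengths give the Laplace transform
of the rate distribution. We show that a suitable switching process
hides all but the first $n$ moments from every tree with $n$ leaves.

\smallskip

Section \ref{sec:model} defines the models, and Section
\ref{sec:results} states the theorems and outlines their proofs. The
examples are built in Sections \ref{sec:switch} and \ref{sec:examples},
and the remaining sections prove the converses.

\section{Covarion Processes and Their Distributions}\label{sec:model}

We use the models of \cite{ARcov}. Fix $\kappa\ge2$. A \emph{state} is a
pair $(i,j)\in\Omega=[c]\times[\kappa]$, consisting of a \emph{class}
$i$ and a \emph{base} $j$. A process in $\Cov(c,\kappa)$ is a rate
matrix $R$ on $\Omega$, together with a positive probability vector
$\mu$, such that:
\begin{enumerate}
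\item[(1)] The rate from $(i,j)$ to $(i,k)$, for $j\ne k$, is
$Q_i(j,k)$. Here $Q_1,\dots,Q_c$ are distinct $\kappa\times\kappa$ rate
matrices, and all but at most one of them have strictly positive
off-diagonal entries.
\item[(2)] The rate between states that differ in both class and base is
zero. The \emph{switching rates}, from $(i,j)$ to $(i',j)$, are
non-negative.
\item[(3)] The matrix $\diag(\mu)R$ is symmetric.
\end{enumerate}
We usually denote the process by $R$ alone. The submodel
$\eCov(c,\kappa)$ consists of processes with
$$R=\diag(Q_1,\dots,Q_c)+S\otimes I_\kappa,\qquad \mu=\sigma\otimes\pi,$$
where $S$ is a $c\times c$ rate matrix reversible with respect to
$\sigma$, and every $Q_i$ is reversible with respect to $\pi$. In the
scaled submodel $\sCov(c,\kappa)$ one also has $Q_i=r_iQ$ for a single
matrix $Q$.

We fix the time scale by requiring the stationary rate of base changes
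to be 1. (In \cite{ARcov} class switches are counted too. The choice has
no effect on identifiability.) Two processes are \emph{equivalent} if
they differ by a permutation of the classes.

\smallskip

Vectors in $\RR^\Omega$ will be viewed as functions on $\Omega$, and
multiplied pointwise. For the inner product
$\langle f,g\rangle=\sum_x\mu_xf(x)g(x)$, the matrix $R$ is self-adjoint
and negative semidefinite. Let $\chi_j$ be the indicator function of the
states with base $j$.

All trees are unrooted and binary, with $n\ge3$ leaves and edge lengths
$t_e>0$. At an internal vertex $v$ there are three \emph{branches}, each
consisting of an edge at $v$ and everything beyond it. For a pattern
$\omega$ of bases at the leaves of a branch, the \emph{branch function}
$F_\omega(x)$ is the probability of $\omega$ given state $x$ at $v$. If
the first edge of the branch has length $t$, then
\begin{equation}\label{eq:rec}
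F_j=e^{tR}\chi_j\quad\text{or}\quad
F_{(\omega',\omega'')}=e^{tR}(F_{\omega'}F_{\omega''}),
\end{equation}
according to whether that edge ends at a leaf or at two further
branches. The distribution at the leaves of the tree is
\begin{equation}\label{eq:dist}
P(\omega_1,\omega_2,\omega_3)=
\langle F_{\omega_1}F_{\omega_2}F_{\omega_3},1\rangle,
\end{equation}
and by reversibility it does not depend on $v$. These formulas are
analytic in the edge lengths, and in proofs we also evaluate them at
lengths equal to zero.

\smallskip

Call a process \emph{separating} if for any two states $x\ne y$ there
are a base $j$ and a time $s>0$ with
$(e^{sR}\chi_j)(x)\ne(e^{sR}\chi_j)(y)$. States with different bases are
always separated at small $s$. Since $(R\chi_k)(i,j)=Q_i(j,k)$, a
process is separating whenever, for each $j$, the $j$th rows of
$Q_1,\dots,Q_c$ are distinct. In particular, \emph{every process in
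$\sCov$ is separating}.

\smallskip

Each edge of a tree $T$ splits the leaves in two. Let $b(T)$ be the
maximum, over all edges, of the number of leaves on the smaller side.

\begin{lem}\label{lem:center}
There is an internal vertex of $T$ whose three branches each have at
most $b(T)$ leaves. Hence $n/3\le b(T)\le n/2$.
\end{lem}

\begin{proof}
Direct each edge toward its larger side, breaking ties arbitrarily. Some
vertex has no outgoing edge, and it is not a leaf. Each of its branches
is a smaller side of a split.
\end{proof}

A caterpillar has $b(T)=\lfloor n/2\rfloor$, while a tree with three
branches of equal size at some vertex has $b(T)=n/3$.

\section{Statement of Results and Outline}\label{sec:results}

Say that two processes \emph{agree on $T$} if, for every assignment of
edge lengths to $T$, they give the same distribution at the leaves. Call
a process \emph{positive} if all its substitution rates and switching
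rates are strictly positive. Our first theorem applies to all trees at
once.

\begin{thm}\label{thm:all}
Let $\kappa\ge2$ and $2\le c\le c'$. There are a positive process $R$ in
$\eCov(c,\kappa)$, and a curve of pairwise inequivalent positive
processes in $\eCov(c',\kappa)$, all of which agree with $R$ on every
tree with at most $2c-1$ leaves. These processes are separating if
$\kappa$ is even, and scaled if $\kappa=2$.
\end{thm}

The case $c'=c$ shows that the rate matrix need not be identifiable, and
the case $c'>c$ shows the same for the number of classes. Taking the
shape of the tree into account gives failures on larger trees, and for
every scaled substitution model.

\begin{thm}\label{thm:shape}
Let $\kappa\ge2$, and let $T$ be a tree with $b=b(T)$.
\begin{enumerate}
\item[(a)] If $c\ge b+2$, there is a family of dimension
$\binom{c-b}{2}$ of pairwise inequivalent positive processes in
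$\eCov(c,\kappa)$ that agree on $T$. They are separating if $\kappa$ is
even, and scaled if $\kappa=2$.
\item[(b)] Let $Q$ be any reversible $\kappa\times\kappa$ rate matrix
with positive off-diagonal entries and $\nu$ distinct eigenvalues, and
let $c\ge(\nu-1)(2b-1)+2$. For any distinct rates $r_1,\dots,r_c\ge0$
and any positive class distribution $\sigma$, there is a continuum of
switching matrices, with positive off-diagonal entries, for which the
resulting processes in $\sCov(c,\kappa)$ are pairwise inequivalent and
agree on $T$.
\end{enumerate}
\end{thm}

Thus the theorem of \cite{ARcov} needs its genericity assumption for
each of the three models. On any seven-leaf tree, Theorem \ref{thm:all}
gives examples with $c=4$ for every $\kappa\ge4$. Theorem
\ref{thm:shape}(b), applied to the Jukes--Cantor matrix, for which
$\nu=2$, gives scaled examples with $c=7$ for every $\kappa\ge7$.

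\smallskip

The first converse shows that, for separating processes, the number
$2c-1$ in the case $c'=c$ of Theorem \ref{thm:all} cannot be increased.
It applies to the caterpillar with $2c$ leaves.

\begin{thm}\label{thm:known}
Let $2\le c\le b(T)$. If a separating process in $\Cov(c,\kappa)$ agrees
on $T$ with a process having at most $c$ classes, then the two are
equivalent.
\end{thm}

In practice one observes a single distribution, and the edge lengths are
unknown. Say that a $c$-class process is \emph{identifiable on $T$ at
lengths $\{t_e\}$} if any process with at most $c$ classes that gives
the same distribution on $T$, with any lengths $\{t'_e\}$, is equivalent
to it and has $t'_e=t_e$ for all $e$. By \emph{generic edge lengths} we
mean all those outside the zero set of a non-zero analytic function,
which may depend on the process.

\begin{thm}\label{thm:ident}
Let $2\le c\le b(T)-1$. Every separating process in $\Cov(c,\kappa)$,
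and in particular every process in $\sCov(c,\kappa)$, is identifiable on
$T$ at generic edge lengths.
\end{thm}

The hypothesis holds for the caterpillar with $2c+2$ leaves, and for
every tree with at least $3c+1$ leaves. By contrast, for $c\ge3$ Theorem
\ref{thm:shape}(a) applies to some trees with $3c-6$ leaves. Combining
Theorems \ref{thm:shape} and \ref{thm:ident}, with $\nu=2$ in part (b),
we obtain the following.

\begin{cor}\label{cor:main}
Fix $\kappa\ge2$, one of the three models, and a tree $T$ with
$b=b(T)\ge3$. Let $c_{\max}$ be the largest $c$ for which every
separating $c$-class process of the model is identifiable on $T$ at
generic edge lengths. Then $b-1\le c_{\max}\le2b$. If $\kappa=2$, or if
$\kappa$ is even and the model is $\eCov$ or $\Cov$, then
$$b-1\le c_{\max}\le b+1.$$
\end{cor}

\begin{rem}
Theorem \ref{thm:ident} allows $c>\kappa$ and does not require the
switching to be irreducible. It does not contain the theorem of
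\cite{ARcov}, which for generic processes with few classes needs fewer
taxa. We do not determine $c_{\max}$ exactly. Our identifiability
theorem makes no claim about exceptional edge lengths, non-separating
processes, or unknown topologies.
\end{rem}

The examples rest on one idea. We regard a function of the class as a
polynomial in the rate $r_i$. At a vertex, branch functions are
multiplied, so their degrees add. Along an edge, $e^{tR}$ normally
destroys any bound on the degree. In Section \ref{sec:switch} we use the
three-term recurrence for orthogonal polynomials to design switching
matrices for which it does not. In Section \ref{sec:examples} this
yields processes for which a branch with $m$ leaves has branch functions
of degree at most $m$. A small tree then cannot detect what the process
does in high degree.

The converses use the same counting in the other direction. For a
separating process, each additional leaf supplies one more power of a
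function that distinguishes all states. This proves Theorem
\ref{thm:known} in Section \ref{sec:known}. In Section \ref{sec:decomp}
it gives uniqueness of the tensor decomposition (\ref{eq:dist}) at
suitable vertices. Section \ref{sec:ident} then follows the plan of
\cite{ARcov}, recovering the Markov matrix on an edge from the
decompositions at its two ends and taking a logarithm.

\section{Constructing switching matrices from orthogonal
polynomials}\label{sec:switch}

We first recall some standard facts \cite{Gautschi}. Let $r_1,\dots,r_c$
be distinct real numbers, $\sigma$ a positive probability vector, and
$D=\diag(r_1,\dots,r_c)$. Let $\cP_k$ be the space of real polynomials
in $z$ of degree at most $k$. Evaluation at the $r_i$ identifies
$\cP_{c-1}$ with $\RR^c$, which we give the inner product with weights
$\sigma$. Let $p_0=1,p_1,\dots,p_{c-1}$ be the orthonormal polynomials,
with positive leading coefficients.

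In this basis, indexed from 0, the matrix of $D$ is a \emph{Jacobi
matrix} $\hD$. That is, it is symmetric and tridiagonal, with diagonal
entries $a_0,\dots,a_{c-1}$ and positive off-diagonal entries
$\beta_1,\dots,\beta_{c-1}$. With $\beta_0p_{-1}=0$, we have
\begin{gather}
\beta_{k+1}p_{k+1}=(z-a_k)p_k-\beta_kp_{k-1},\quad 0\le k\le c-2,
\label{eq:three}\\
\textstyle\sum_i\sigma_ir_i^l=(\hD^l)_{00},\quad l\ge0.\label{eq:mom}
\end{gather}
Conversely, every Jacobi matrix arises in this way. The $r_i$ are its
eigenvalues, which are simple, and $\sigma_i^{-1}=\sum_kp_k(r_i)^2$.

Now let $\hS$ be a symmetric $c\times c$ matrix whose row 0 is zero. The
operator with matrix $\hS$ in the basis $\{p_k\}$ has, in the standard
basis, the entries
\begin{equation}\label{eq:S}
S_{ii'}=\sigma_{i'}\sum_{k,l}\hS_{kl}\,p_k(r_i)p_l(r_{i'}).
\end{equation}
So $\diag(\sigma)S$ is symmetric, and the rows of $S$ sum to zero since
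$Sp_0=0$. Call the pair $(\hD,\hS)$ \emph{admissible} if the
off-diagonal entries of $S$ are positive, so that $S$ is a reversible
switching matrix. Admissibility is preserved by small perturbations of
the pair, since $r_i$, $\sigma_i$ and $p_k$ depend continuously on
$\hD$.

Given real numbers $\theta_0=0,\theta_1,\theta_2,\dots$, call the pair
\emph{adapted} to $(\theta_k)$ if $\hS$ is tridiagonal and
\begin{equation}\label{eq:adapt}
\hS_{k,k+1}=-\theta_k\beta_{k+1},\qquad 0\le k\le c-2.
\end{equation}

\begin{lem}\label{lem:switch}
For an adapted pair, $S+\theta_kD$ maps $\cP_k$ into itself for
$0\le k\le c-1$. Moreover, for any $\hD$ and $(\theta_k)$, the adapted
pair with $\hS_{kk}=-K$ for all $k\ge1$ is admissible when $K$ is
sufficiently large.
\end{lem}

\begin{proof}
For $k\le c-2$, the matrix $\hS+\theta_k\hD$ is tridiagonal and its
$(k+1,k)$ entry is zero. It therefore preserves the span of the first
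$k+1$ basis vectors. The case $k=c-1$ is trivial.

For the second claim, note that row 0 of $\hS$ is zero because
$\theta_0=0$. The square matrix $(\sqrt{\sigma_i}\,p_k(r_i))$ is
orthogonal, so $\sum_{k\ge1}p_k(r_i)p_k(r_{i'})=-1$ for $i\ne i'$. By
(\ref{eq:S}), $S_{ii'}/\sigma_{i'}$ is then $K$ plus a quantity that
does not depend on $K$.
\end{proof}

When $\theta_k$ alternates between two values, (\ref{eq:adapt}) is a
form of the familiar splitting of a tridiagonal matrix into two
block-diagonal matrices with staggered $2\times2$ blocks.

\section{Constructing processes that agree on a
tree}\label{sec:examples}

In this section we ignore the normalization of $R$. In each family we
construct, the stationary rate of base changes depends only on the mean
rate $a_0=\sum_i\sigma_ir_i$, which will be held fixed. One common
rescaling therefore normalizes all the processes being compared.

Let $\tau$ be a non-identity involution of the bases, chosen without
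fixed points if $\kappa$ is even, and let $P_\tau$ be its permutation
matrix. Let $Q_0$ be a Jukes--Cantor matrix, and $\pi$ the uniform
distribution. Given an admissible pair with $\hD$ positive definite, so
that all $r_i>0$, define
\begin{equation}\label{eq:R}
R=I_c\otimes Q_0+D\otimes(P_\tau-I_\kappa)+S\otimes I_\kappa .
\end{equation}
This is a positive process in $\eCov(c,\kappa)$, with
$Q_i=Q_0+r_i(P_\tau-I_\kappa)$. For even $\kappa$ the $j$th rows of the
$Q_i$ are distinct for each $j$, so the process is separating. For
$\kappa=2$ it is scaled.

For $k\ge0$ let
$$E_k=\{u\in\RR^\kappa: P_\tau u=(-1)^ku\},\qquad \theta_k=(-1)^k-1.$$
Until the proof of Theorem \ref{thm:shape}(b), `adapted' refers to this
sequence $0,-2,0,-2,\dots$. We have $\RR^\kappa=E_0\oplus E_1$, and
$E_kE_l\subseteq E_{k+l}$ under pointwise multiplication. The matrix
$Q_0$ preserves each $E_k$, and for $u\in E_k$,
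\begin{equation}\label{eq:action}
R(f\otimes u)=\big((S+\theta_kD)f\big)\otimes u+f\otimes Q_0u.
\end{equation}

Consider the spaces of $\RR^\kappa$-valued polynomials
$$\cV_m=\sum_{k=0}^m\cP_k\otimes E_k,\qquad m\ge0.$$
They satisfy $\cV_m\cV_{m'}\subseteq\cV_{m+m'}$. Evaluation at the $r_i$
turns an element of $\cV_m$ into a function on $\Omega$, and respects
products. For $m\le c-1$ evaluation is injective, and we regard $\cV_m$
as a subspace of $\RR^\Omega$.

\begin{lem}\label{lem:degree}
Let $R$ be given by (\ref{eq:R}) for an adapted pair, and let
$1\le m\le c-1$. Then $R$ maps $\cV_m$ into itself. All branch functions
of a branch with $m$ leaves lie in $\cV_m$, and they depend on $R$ only
through its restriction to $\cV_m$.
\end{lem}

\begin{proof}
By (\ref{eq:action}) and Lemma \ref{lem:switch}, $R$ preserves
$\cP_k\otimes E_k$ for each $k\le c-1$. Hence $R$ and $e^{tR}$ preserve
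each of $\cV_1\subseteq\dots\subseteq\cV_m$. The functions $\chi_j$ lie
in $\cP_0\otimes\RR^\kappa\subseteq\cV_1$. The claims now follow from
(\ref{eq:rec}) by induction on $m$.
\end{proof}

The next lemma compares processes whose rates, and even whose numbers of
classes, may differ.

\begin{lem}\label{lem:compare}
Let $R$ and $R'$ be given by (\ref{eq:R}) for adapted pairs $(\hD,\hS)$
and $(\hD',\hS')$ of sizes $c$ and $c'$, where $2\le c\le c'$. Suppose
that
\begin{enumerate}
\item[(1)] $\hD$ equals the leading $c\times c$ block of $\hD'$, except
possibly in the entry $(c-1,c-1)$, and
\item[(2)] for each $k\le c-1$, the matrices $\hS+\theta_k\hD$ and
$\hS'+\theta_k\hD'$ have the same leading $(k+1)\times(k+1)$ block.
\end{enumerate}
Then $R$ and $R'$ agree on every tree with $n\le2c-1$ leaves.
\end{lem}

\begin{proof}
By (1) and (\ref{eq:three}), the two pairs have the same polynomials
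$p_0,\dots,p_{c-1}$. Their rate distributions also have the same moments
up to order $2c-2$. Indeed, (\ref{eq:mom}) is a sum over closed walks of
length $l$ from the index 0, with steps $0$ or $\pm1$. A walk of length
at most $2c-2$ can neither reach the index $c$ nor take a step from
$c-1$ to itself.

By (2) and (\ref{eq:action}), $R$ and $R'$ induce the same linear map on
the polynomial space $\cV_{c-1}$. At the vertex given by Lemma
\ref{lem:center}, each branch has at most $\lfloor n/2\rfloor\le c-1$
leaves. By Lemma \ref{lem:degree}, each branch function there is given
by the same polynomial for both processes. So the product in
(\ref{eq:dist}) is, for both, the evaluation of one element of $\cV_n$.

That element is a sum of terms $f\otimes u$, with $f\in\cP_k$,
$u\in E_k$ and $k\le2c-1$. Such a term contributes
$$\Big(\sum_i\sigma_if(r_i)\Big)\Big(\sum_j\pi_ju_j\Big)$$
to (\ref{eq:dist}). If $k$ is odd, the second factor is zero. If $k$ is
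even, then $k\le2c-2$, and the first factor is the same for both
processes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Choose a positive definite Jacobi matrix $\hD'$ of size $c'$, and let
$\hD$ be its leading $c\times c$ block. Apply Lemma \ref{lem:switch} to
both with one sufficiently large $K$. This gives admissible adapted
pairs $(\hD,\hS)$ and $(\hD',\hS')$ in which $\hS$ is the leading block
of $\hS'$. Let $R$ be the process (\ref{eq:R}) of the first pair.

Let $L$ be the $c'\times c'$ matrix whose only non-zero entry is a 1 in
the last diagonal position, and set
$$\hD_\epsilon=\hD'+\epsilon L,\qquad
\hS_\epsilon=\hS'-\epsilon\,\theta_{c'-1}L.$$
This pair is adapted, since only diagonal entries have changed. For
small $|\epsilon|$ it is admissible and $\hD_\epsilon$ is positive
definite, so it defines a process $R_\epsilon$.

We check the hypotheses of Lemma \ref{lem:compare} for $R$ and
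$R_\epsilon$. If $c'>c$, the perturbation lies outside the blocks in
question. If $c'=c$, it affects only the entry exempted in (1), and in
(2) only the case $k=c-1$, where the two changes cancel. Thus
$R_\epsilon$ agrees with $R$ on all trees with at most $2c-1$ leaves.

The mean rate $a_0$ is the same throughout. Finally, the sum of the
rates $r_i$ of $R_\epsilon$ is the trace of $\hD_\epsilon$, which is
strictly increasing in $\epsilon$. So the $R_\epsilon$ are pairwise
inequivalent.
\end{proof}

\begin{example}
Let $\kappa=c=4$, and let $\tau$ exchange $A$ with $G$ and $C$ with $T$.
Each class then follows a Kimura two-parameter model, and the classes
differ in their transition rates. Take all $a_k=3$, all $\beta_k=1$, and
$K=5$. In terms of $y=z-3$,
$$p_1=y,\qquad p_2=y^2-1,\qquad p_3=y^3-2y.$$
The rates of $R_\epsilon$ are $r_i=3+y_i$, where the $y_i$ are the roots
of
$$y^4-3y^2+1=\epsilon(y^3-2y),$$
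and $\sigma_i^{-1}=\sum_{k=0}^3p_k(r_i)^2$. For $i\ne i'$,
$$\frac{S_{ii'}}{\sigma_{i'}}=5+2(y_i+y_{i'})(y_iy_{i'}-1)
+2\epsilon\,p_3(r_i)p_3(r_{i'}).$$
At $\epsilon=0$ the rates are approximately $4.62$, $3.62$, $2.38$,
$1.38$, with $\sigma_1=\sigma_4=(5-\sqrt5)/20$ and
$\sigma_2=\sigma_3=(5+\sqrt5)/20$, and
$$\left(\frac{S_{ii'}}{\sigma_{i'}}\right)_{i\ne i'}=
\begin{pmatrix}\cdot&5&1&5\\5&\cdot&5&9\\1&5&\cdot&5\\5&9&5&\cdot
\end{pmatrix}.$$
No class is rare, no two rates are close, and no switching rate
vanishes. Yet on every tree with at most seven leaves, the distribution
does not change as $\epsilon$ varies near 0.
\end{example}

For Theorem \ref{thm:shape} we hold the rates and their weights fixed,
and vary only the switching. Given an admissible pair and an integer
$0\le d\le c-2$, replace $\hS$ by $\hS+H$, where $H$ is a small
symmetric matrix whose rows and columns $0,\dots,d$ are zero. These $H$
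form a family of dimension $\binom{c-d}{2}$. The perturbed pair is
admissible, and the resulting process $R_H$ coincides with $R$ on
$\cP_d\otimes\RR^\kappa$. Different $H$ give inequivalent processes,
since the $Q_i$ are distinct and do not depend on $H$.

\begin{proof}[Proof of Theorem \ref{thm:shape}]
In both parts $\mu$ does not depend on $H$. By Lemma \ref{lem:center}
and (\ref{eq:dist}), it is enough to show that $R$ and $R_H$ have the
same branch functions on branches with at most $b$ leaves.

For (a), let $R$ be given by (\ref{eq:R}) for an admissible adapted
pair, and take $d=b$. Then $R_H=R$ on the invariant space $\cV_b$, so
$e^{tR_H}=e^{tR}$ there. The claim follows from Lemma \ref{lem:degree}
and (\ref{eq:rec}).

For (b), let $\lambda_0=0,\lambda_1,\dots,\lambda_{\nu-1}$ be the
distinct eigenvalues of $Q$. By reversibility they are real and $Q$ is
diagonalizable. Apply Lemma \ref{lem:switch} to the given rates and
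weights, now with $\theta_k=\lambda_{k\bmod\nu}$. Let
$$R=D\otimes Q+S\otimes I_\kappa,\qquad d=(\nu-1)(2b-1)\le c-2.$$
If $Qu=\theta_ku$, then $R(f\otimes u)=((S+\theta_kD)f)\otimes u$. So for
$k\le d$ the space $\cP_k\otimes u$ is invariant under $R$, and $R_H=R$
on it.

Any $\nu$ consecutive terms of $(\theta_k)$ include every eigenvalue of
$Q$. Thus, if $l+\nu-1\le d$, the space $\cP_l\otimes\RR^\kappa$ lies in
a sum of these invariant spaces with $l\le k\le l+\nu-1$. It follows
that $e^{tR}$ and $e^{tR_H}$ coincide on $\cP_l\otimes\RR^\kappa$ and
map it into $\cP_{l+\nu-1}\otimes\RR^\kappa$.

In (\ref{eq:rec}), then, the $\chi_j$ have degree 0, degrees add at
vertices, and each edge adds at most $\nu-1$. A branch with $m\le b$
leaves has $2m-1$ edges. By induction its branch functions have degree
at most $(\nu-1)(2m-1)\le d$, and are the same for $R$ and $R_H$.
\end{proof}

\section{Distinguishing processes with $2c$ taxa}\label{sec:known}

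From here on $R$ is a separating process in $\Cov(c,\kappa)$, with
$c\ge2$. By analyticity, a given pair of states fails to be separated
only at a discrete set of times. We may therefore fix one $s>0$ that
separates all pairs, and then coefficients $\alpha_j$ such that
$$h=\sum_j\alpha_je^{sR}\chi_j$$
is injective on $\Omega$. By polynomial interpolation, the functions
\begin{equation}\label{eq:basis}
\chi_jh^l,\qquad j\in[\kappa],\quad 0\le l\le c-1,
\end{equation}
form a basis of $\RR^\Omega$.

The branch functions of a pendant edge of length $s$ have both 1 and $h$
in their span. Those of a pendant edge of length 0 are the $\chi_j$.
Across internal edges of length 0, these functions are simply
multiplied. We use these observations repeatedly.

We also need to recover the classes once the states and their bases are
known. The argument is a simple case of one in \cite{ARcov}.

\begin{lem}\label{lem:classes}
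Suppose a bijection between the states of two processes in
$\Cov(c,\kappa)$ preserves bases and carries $(R,\mu)$ to $(R',\mu')$.
Then the processes are equivalent.
\end{lem}

\begin{proof}
Join two states if their bases differ and the rate between them is
positive. The bijection is an isomorphism of the resulting graphs. Every
connected component lies within a class, so a component with $\kappa$
vertices is a class. At least $c-1$ classes of $R$ are such components,
and these are mapped onto classes of $R'$. The remaining class is then
mapped onto the remaining class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Let $R'$ have $c'\le c$ classes and agree with $R$ on $T$. By continuity
they also agree when some edge lengths are zero. Let
$h'=\sum_j\alpha_je^{sR'}\chi'_j$, where primes refer to $R'$.

First give length 0 to all internal edges and to one pendant edge, and
length $s$ to the other pendant edges. Since $n\ge2c$, each number
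$$\langle\chi_jh^l,1\rangle,\qquad 0\le l\le2c-1,$$
is a linear combination of pattern probabilities. The same combination
gives the corresponding number for $R'$.

For fixed $j$, these are the moments of the measure on $\RR$ that places
mass $\mu_{(i,j)}$ at $h(i,j)$ for each class $i$. It has exactly $c$
atoms, and the corresponding measure for $R'$ has at most $c$. Their
difference is supported on at most $2c$ points and annihilates
$\cP_{2c-1}$, so it is zero. Hence $c'=c$, and there is a bijection of
states that preserves bases and carries $\mu$ to $\mu'$ and $h$ to $h'$.
Use it to identify the two state spaces.

Now choose an edge with at least $c$ leaves on each side, and give it
length $t$. Give length 0 to the other internal edges and to one pendant
edge on each side, and length $s$ to the remaining edges. Linear
combinations of pattern probabilities now show that
$$\langle\chi_jh^l,e^{tR}\chi_kh^m\rangle=
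\langle\chi_jh^l,e^{tR'}\chi_kh^m\rangle$$
for all $j,k$ and all $l,m\le c-1$, where the matrix exponential acts on
the product $\chi_kh^m$. Since (\ref{eq:basis}) is a basis,
$e^{tR}=e^{tR'}$ for all $t\ge0$. Thus $R=R'$, and Lemma
\ref{lem:classes} applies.
\end{proof}

\section{Decomposing the distribution at a vertex}\label{sec:decomp}

At an internal vertex, let $A$, $B$, $C$ be the matrices whose columns
are the branch functions of the three branches. Their rows $A_x$, $B_x$,
$C_x$ are probability vectors, and (\ref{eq:dist}) becomes
\begin{equation}\label{eq:tensor}
P=\sum_{x\in\Omega}\mu_x\,A_x\otimes B_x\otimes C_x.
\end{equation}
In \cite{ARcov}, uniqueness of this decomposition comes from Kruskal's
theorem, with two of the matrices having full row rank. Here two of the
branches may be too small for that. We use instead a criterion of Jiang
and Sidiropoulos \cite{JS} and De Lathauwer \cite{DL}, and include its
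short proof. Write $B_x\wedge B_y$ for the vector of $2\times2$ minors
formed from the rows $B_x$ and $B_y$.

\begin{lem}\label{lem:unique}
Suppose that
\begin{enumerate}
\item[(1)] the rows $A_x$ are linearly independent, and
\item[(2)] the tensors $(B_x\wedge B_y)\otimes(C_x\wedge C_y)$, indexed
by unordered pairs of distinct states, are linearly independent.
\end{enumerate}
Then the $B_x\otimes C_x$ are linearly independent. Moreover, any
expression of $P$ in the form (\ref{eq:tensor}), with at most $|\Omega|$
terms, positive weights, and probability vectors as factors, has the
same weights and factors up to reordering of the terms.
\end{lem}

\begin{proof}
By the Cauchy--Binet formula, the array of $2\times2$ minors of the
matrix $\sum_x\lambda_xB_x\otimes C_x$ is
$$\sum_{\{x,y\}}\lambda_x\lambda_y\,(B_x\wedge B_y)\otimes(C_x\wedge C_y).$$
By (2), this matrix has rank at most 1 only when at most one $\lambda_x$
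is non-zero. So the $B_x\otimes C_x$ are independent, and every rank-one
matrix in their span $\mathcal L$ is a multiple of one of them.

By (1), the slices of $P$ obtained by fixing its first index span
$\mathcal L$. Given a second expression
$P=\sum_z\mu'_zA'_z\otimes B'_z\otimes C'_z$, these slices lie in the
span of the $B'_z\otimes C'_z$. As there are at most
$|\Omega|=\dim\mathcal L$ of these matrices, they form a basis of
$\mathcal L$. Each has rank 1 and entries summing to 1, so they are the
$B_x\otimes C_x$ in some order. Comparing coefficients gives
$\mu'_zA'_z=\mu_xA_x$ for corresponding terms. Since all factors are
probability vectors, the weights and factors agree.
\end{proof}

\begin{lem}\label{lem:generic}
Suppose the branches giving $A$, $B$, $C$ have $m_1$, $m_2$, $m_3$
leaves, where $m_1\ge c$ and $m_2+m_3\ge c+1$. Then, for a separating
process, both hypotheses of Lemma \ref{lem:unique} hold at generic edge
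lengths.
\end{lem}

\begin{proof}
Each hypothesis says that a matrix depending analytically on the edge
lengths has a non-zero minor of a given size. It is therefore enough to
verify them at one choice of lengths, with zero allowed.

We may assume $m_2\ge m_3$, so $m_2\ge2$. Give length 0 to all internal
edges, and to one pendant edge in each of the first two branches. Give
length $s$ to all other pendant edges. The column space of $A$ then
contains the basis (\ref{eq:basis}), which proves (1). The column space
of $B$ contains $\chi_jq(h)$ for all $q\in\cP_{m_2-1}$, and that of $C$
contains $q(h)$ for all $q\in\cP_{m_3}$.

For functions $f_1,f_2$ on $\Omega$, let
$$[f_1,f_2](x,y)=f_1(x)f_2(y)-f_1(y)f_2(x).$$
A linear relation among the tensors in (2), with coefficients
$\lambda_{xy}$, implies
\begin{equation}\label{eq:relation}
\sum_{\{x,y\}}\lambda_{xy}\,[f_1,f_2](x,y)\,[g_1,g_2](x,y)=0
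\end{equation}
for all $f_1,f_2$ in the column space of $B$ and $g_1,g_2$ in that of
$C$. We must show that every $\lambda_{xy}$ is zero.

Write $X=h(x)$ and $Y=h(y)$, so that $X\ne Y$ for $x\ne y$. Let $\Pol_d$
be the space of polynomials of degree at most $d$ in each of $X$ and
$Y$, and $\Sym_d$ its subspace of symmetric polynomials. Since $\Sym_d$
consists of the polynomials of total degree at most $d$ in $X+Y$ and
$XY$, the products of $\Sym_d$ and $\Sym_{d'}$ span $\Sym_{d+d'}$. For
$d\ge1$,
\begin{equation}\label{eq:pol}
\Pol_d=\Sym_d\oplus\,(X-Y)\Sym_{d-1},
\end{equation}
and the second summand is spanned by the brackets $[q_1(h),q_2(h)]$ with
$q_1,q_2\in\cP_d$. By linearity, $[g_1,g_2]$ in (\ref{eq:relation}) may
thus be replaced by any element of $(X-Y)\Sym_{m_3-1}$.

\emph{Pairs with the same base $j$.} Take $f_1=\chi_jq_1(h)$ and
$f_2=\chi_jq_2(h)$. Their bracket vanishes unless both states have base
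$j$, and on such pairs these brackets span $(X-Y)\Sym_{m_2-2}$. Summing
over these pairs only, we obtain
$$\sum\lambda_{xy}(X-Y)^2Z(X,Y)=0$$
for all $Z$ in $\Sym_{m_2+m_3-3}$, which contains $\Sym_{c-2}$. So
$(X-Y)Z$ may be taken to be the bracket of any two polynomials in
$\cP_{c-1}$. Choose two Lagrange interpolation polynomials for the $c$
values of $h$ on base $j$. Their bracket is non-zero on just one pair,
and so that $\lambda_{xy}$ is zero.

\emph{Pairs with bases $j\ne k$.} Take $f_1=\chi_jq_1(h)$ and
$f_2=\chi_kq_2(h)$. Their bracket vanishes unless one state, say $x$,
has base $j$ and the other, $y$, has base $k$. It then equals
$q_1(X)q_2(Y)$. Summing over these pairs only,
$$\sum\lambda_{xy}(X-Y)Z(X,Y)=0$$
for all $Z$ in the span of the products of $\Pol_{m_2-1}$ and
$\Sym_{m_3-1}$. Since $m_2-1\ge1$, equation (\ref{eq:pol}) shows that
this span is $\Pol_{m_2+m_3-2}$, which contains $\Pol_{c-1}$. Take $Z$
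to be the product of a Lagrange polynomial in $X$ for base $j$ and one
in $Y$ for base $k$. This again isolates a single pair, so
$\lambda_{xy}=0$.
\end{proof}

\section{Identifying the process and the edge lengths}\label{sec:ident}

Two uses will be made of the function
$$\zeta(u)=\sum_j\langle\chi_j,e^{uR}\chi_j\rangle,\qquad u\in\RR.$$
For $u>0$ it is the probability that two leaves at distance $u$ show the
same base. The following monotonicity is essentially the one used in
\cite{ARcov} to recover edge lengths.

\begin{lem}\label{lem:zeta}
The function $\zeta$ is strictly decreasing on $\RR$, and $\zeta(0)=1$.
\end{lem}

\begin{proof}
By the spectral theorem, $\zeta(u)$ is a combination, with non-negative
coefficients, of functions $e^{\lambda u}$ with $\lambda\le0$. Some
$\lambda<0$ has a positive coefficient, since otherwise $R\chi_j=0$ for
all $j$ and every $Q_i$ would vanish. Finally,
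$\zeta(0)=\sum_x\mu_x=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Choose an edge $e=vw$ with at least $c+1$ leaves on each side. Lemma
\ref{lem:generic} applies at both $v$ and $w$, with the branch through
$e$ taken as the first branch. So at generic edge lengths the hypotheses
of Lemma \ref{lem:unique} hold at both vertices. Fix such lengths, and
suppose a process $(R',\mu')$ with at most $c$ classes gives the same
distribution with lengths $\{t'_f\}$.

\emph{The Markov matrix on $e$.} By Lemma \ref{lem:unique} at $v$, the
process $R'$ has exactly $c$ classes. Its states can be identified with
$\Omega$ so that $\mu'=\mu$ and all branch functions at $v$ coincide. We
do not yet know that this identification preserves bases.

Let $M=e^{t_eR}$ and $M'=e^{t'_eR'}$. The branch at $v$ through $e$ has
matrix $MW$, where the rows of $W$ are the tensors $B_x\otimes C_x$ for
the two other branches at $w$. Likewise it has matrix $M'W'$. By Lemma
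\ref{lem:unique} at $w$, the rows of $W$ are independent, and $W'=\Pi W$
for a permutation matrix $\Pi$. Hence $M=M'\Pi$.

The matrices $G=\diag(\mu)M$ and $G'=\diag(\mu)M'$ are symmetric and
positive definite, and $G=G'\Pi$. Thus
$$G^2=GG^T=G'\Pi\Pi^TG'=(G')^2.$$
Positive definite square roots are unique, so $G=G'$ and $M=M'$. Since
$R$ and $R'$ are self-adjoint for the same inner product, taking
logarithms gives $R'=\gamma R$, where $\gamma=t_e/t'_e>0$.

\emph{The bases.} Choose a leaf, and let $d$ and $d'$ be its distances
from $v$ under the two sets of lengths. Summing branch functions at $v$
over the bases at all other leaves of its branch gives
$$e^{dR}\chi_j=e^{\gamma d'R}\chi'_j\qquad\text{for all }j,$$
where $\chi'_j$ indicates the states having base $j$ for $R'$. Hence
$\chi'_j=e^{(d-\gamma d')R}\chi_j$, and
$$\zeta\big(2(d-\gamma d')\big)=\sum_j\langle\chi'_j,\chi'_j\rangle=1.$$
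By Lemma \ref{lem:zeta}, $d=\gamma d'$, so $\chi'_j=\chi_j$ for all $j$.
The identification of states therefore preserves bases. Both processes
change base at stationary rate 1, so $\gamma=1$. By Lemma
\ref{lem:classes} they are equivalent.

\emph{The edge lengths.} The two processes now have the same function
$\zeta$. Since it is injective, the two sets of lengths give the same
distance between each pair of leaves. On a binary tree these distances
determine the edge lengths \cite{SS}, so $t'_f=t_f$ for every edge $f$.
\end{proof}

\begin{thebibliography}{19}

\bibitem{AHL}
G.~Alexandrovich, H.~Holzmann, and A.~Leister.
Nonparametric identification and maximum likelihood estimation for
hidden Markov models. {\em Biometrika}, 103(2):423--434, 2016.

\bibitem{ARtree}
E.~S. Allman and J.~A. Rhodes.
The identifiability of tree topology for phylogenetic models, including
covarion and mixture models. {\em J. Comput. Biol.}, 13(5):1101--1113,
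2006.

\bibitem{ARcov}
E.~S. Allman and J.~A. Rhodes.
The identifiability of covarion models in phylogenetics.
{\em IEEE/ACM Trans. Comput. Biol. Bioinform.}, 6(1):76--88, 2009.
{\tt arXiv:0801.2982}.

\bibitem{Baele}
G.~Baele et~al.
Markov-modulated continuous-time Markov chains to identify site- and
branch-specific evolutionary variation. 2019. {\tt arXiv:1906.05136}.

\bibitem{DL}
L.~De~Lathauwer.
A link between the canonical decomposition in multilinear algebra and
simultaneous matrix diagonalization. {\em SIAM J. Matrix Anal. Appl.},
28(3):642--666, 2006.

\bibitem{Galt}
N.~Galtier.
Maximum-likelihood phylogenetic analysis under a covarion-like model.
{\em Mol. Biol. Evol.}, 18(5):866--873, 2001.

\bibitem{Gautschi}
W.~Gautschi.
{\em Orthogonal Polynomials: Computation and Approximation}.
Oxford University Press, 2004.

\bibitem{JS}
T.~Jiang and N.~D. Sidiropoulos.
Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC
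and bilinear models with constant modulus constraints.
{\em IEEE Trans. Signal Process.}, 52(9):2625--2636, 2004.

\bibitem{KS}
B.~Kagy and S.~Sullivant.
Identifiability of large phylogenetic mixtures for many phylogenetic
model structures. 2025. {\tt arXiv:2508.05832}.

\bibitem{RS}
J.~A. Rhodes and S.~Sullivant.
Identifiability of large phylogenetic mixture models.
{\em Bull. Math. Biol.}, 74(1):212--231, 2012. {\tt arXiv:1011.4134}.

\bibitem{SS}
C.~Semple and M.~Steel.
{\em Phylogenetics}. Oxford University Press, 2003.

\bibitem{SSH}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy.
Reconstructing trees when sequence sites evolve at variable rates.
{\em J. Comput. Biol.}, 1(2):153--163, 1994.

\bibitem{Teicher}
H.~Teicher.
Identifiability of finite mixtures. {\em Ann. Math. Statist.},
34(4):1265--1269, 1963.

\bibitem{TS}
C.~Tuffley and M.~Steel.
Modeling the covarion hypothesis of nucleotide substitution.
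{\em Math. Biosci.}, 147(1):63--91, 1998.

\bibitem{VS}
R.~A. Vandermeulen and C.~D. Scott.
An operator theoretic approach to nonparametric mixture models.
{\em Ann. Statist.}, 47(5):2704--2733, 2019. {\tt arXiv:1607.00071}.

\bibitem{Whelan}
S.~Whelan.
Spatial and temporal heterogeneity in nucleotide sequence evolution.
{\em Mol. Biol. Evol.}, 25(8):1683--1694, 2008.

\end{thebibliography}

\end{document}
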